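\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,mathtools,amsthm,geometry,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\crit}{\operatorname{crit}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{ass}{Assumption}

\begin{document}

\title{Relaxing the PALM algorithm: a sharp stepsize threshold and a universal limiting dynamical system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
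We minimize the sum of nonsmooth, nonconvex functions of separate blocks and a coupling function with $L$-Lipschitz gradient. For this problem Bo\c{t} and Kanzler proposed a dynamical system whose Euler discretization with time step $h=1$ is the PALM algorithm. They proved convergence under an a priori hypothesis on the existence and regularity of trajectories. We show that this hypothesis cannot be removed, and we determine how the convergence of PALM is lost as $h$ decreases to $0$. On explicit semi-algebraic problems the system has, for all stepsizes below $1/L$, trajectories that cease to exist and trajectories that are periodic. The system is moreover universal: at any prescribed stepsizes it can reproduce any compactly supported smooth flow, from an open set of starting points. For the discretization, which is under-relaxed PALM, we prove that with $p$ blocks the supremum of the stepsizes guaranteeing convergence of bounded iterates on all Kurdyka-\L ojasiewicz problems is $(1+o(1))L^{-1}(h/2)^{1-1/p}$ as $h\to0$.
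\end{abstract}

\noindent\textbf{AMS subject classification.} 34A60, 37N40, 49J52, 65K05, 90C26

\section{Introduction}

The subject of this paper is the optimization problem with $p\ge2$ blocks
\begin{equation}\label{p}
\min_{z=(x_1,\dots,x_p)}\ \Psi(z):=\sum_{i=1}^p f_i(x_i)+H(z),
\end{equation}
whose data satisfy the following conditions.

\begin{ass}\label{A}
\begin{itemize}
\item Each $f_i:\R^{n_i}\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and bounded below.
\item $H$ is differentiable and bounded below, and its gradient is $L$-Lipschitz, with $L>0$.
\end{itemize}
\end{ass}

For $p=2$ we write $x,y,f,g$ in place of $x_1,x_2,f_1,f_2$. In this case Bo\c{t} and Kanzler \cite{BK} introduced the dynamical system
\begin{equation}\label{general}
\begin{cases}
\dot x+x\in\prox_{af}\big(x-a\nabla_xH(x,\,y+(1-\mu)\dot y)\big),\\
\dot y+y\in\prox_{bg}\big(y-b\nabla_yH(x+(1-\lambda)\dot x,\,y)\big),
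\end{cases}
\end{equation}
with stepsizes $a,b>0$ and rates of implicitness $\lambda,\mu\in[0,1]$. Here $\prox_{af}(r)$ is the set of minimizers of $f+\frac1{2a}\|\cdot-r\|^2$. Their main case is $\mu=1$. With $\sigma:=1-\lambda$ it reads
\begin{equation}\label{flow}
\begin{cases}
\dot x+x\in\prox_{af}\big(x-a\nabla_xH(x,y)\big),\\
\dot y+y\in\prox_{bg}\big(y-b\nabla_yH(x+\sigma\dot x,y)\big).
\end{cases}
\end{equation}
We write the Euler discretization of \eqref{flow}, with time step $h\in(0,1]$, for $p$ blocks and a common stepsize $a$. Given $z^k$, compute for $i=1,\dots,p$
\begin{equation}\label{alg}
\begin{aligned}
G_i^k&=\nabla_iH\big(x_1^k+\sigma d_1^k,\dots,x_{i-1}^k+\sigma d_{i-1}^k,x_i^k,\dots,x_p^k\big),\\
u_i^k&\in\prox_{af_i}(x_i^k-aG_i^k),\qquad d_i^k=u_i^k-x_i^k,\qquad x_i^{k+1}=x_i^k+hd_i^k .
\end{aligned}
\end{equation}
For $\sigma=h=1$ this is the PALM algorithm of Bolte, Sabach and Teboulle \cite{BST}. For $\sigma=1$ and $h<1$ it is the Krasnosel'ski\u{\i}-Mann relaxation of PALM, and for $\sigma=0$ it is the relaxed forward-backward algorithm.

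The strength of the theorem in \cite{BST} is that it needs no convexity: if $a<1/L$ and $\Psi$ has the Kurdyka-\L ojasiewicz (KL) property, then every bounded PALM sequence converges to a critical point. The paper \cite{BK} seeks a continuous counterpart. It proves existence of trajectories of \eqref{flow} for convex $f$ and $g$. For nonconvex $f$ and $g$ it presupposes a trajectory with $\|\ddot z\|\le\beta\|\dot z\|$, and proves convergence when the stepsizes are small in terms of $\beta$. This leaves three questions. Do trajectories exist? Do they converge without the a priori estimate, at least for small stepsizes? And what happens between PALM and the dynamical system, that is, for $0<h<1$?

Forward-backward dynamics with a convex nonsmooth part have been studied in \cite{AA} and, with a nonconvex smooth part, in \cite{BC}; see the survey \cite{Cs}. A related flow for smooth differences of convex functions is treated in \cite{Niu}. For a nonconvex nonsmooth part the right-hand side has nonconvex values, and the basic existence theorem, due to Bressan, Cellina and Colombo \cite{BCC}, requires cyclical monotonicity.

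In discrete time, relaxed nonconvex splitting methods are usually analyzed with an envelope function, such as the forward-backward envelope \cite{TSP} or its relatives in \cite{AlAt,TP}. Under-relaxation is also the device by which proximal methods are shown to avoid saddle points in \cite{DD}. An inertial version of PALM is analyzed in \cite{PS}. We know of no published convergence theorem for \eqref{alg} with $h<\sigma$ and general $f_i$. The envelope argument alone leads to stepsizes of order $h$.

The paper is organized as follows. Section~\ref{s:pre} fixes the terminology. In Section~\ref{s:ex} we answer the first question in the negative, and in Section~\ref{s:flow} the second, in both cases for every $\sigma>0$. In fact \eqref{flow} is not a descent method in any sense: however small the stepsizes are, it can reproduce an arbitrary flow (Theorem~\ref{t:univ}). Section~\ref{s:alg} answers the third question. Convergence survives for small $h>0$, but only up to the critical stepsize
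\begin{equation}\label{law}
a^*=\frac{1+o(1)}{L}\Big(\frac h{2\sigma}\Big)^{1-\frac1p}\qquad(h/\sigma\to0),
\end{equation}
see Theorems~\ref{t:conv} and~\ref{t:cycle}. The convergence proof uses a Lyapunov functional which mixes an envelope and a proximal hull, in a different proportion for each block, and subtracts a kinetic term. Section~\ref{s:examples} contains two further examples.

\section{Preliminaries}\label{s:pre}

All norms are Euclidean. We denote by $\iota_C$ the indicator function of a set $C$, by $\partial$ the limiting subdifferential, and by $\crit\Psi$ the set of zeros of $\partial\Psi$. The following facts can be found in \cite{RW}. Under Assumption~\ref{A} the sets $\prox_{af_i}(r)$ are nonempty, and for $u\in\prox_{af_i}(r)$ and $u'\in\prox_{af_i}(r')$ we have
\begin{equation}\label{proxfacts}
\tfrac1a(r-u)\in\partial f_i(u),\qquad \langle u-u',r-r'\rangle\ge0 .
\end{equation}
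Moreover, $\partial\Psi(z)=\nabla H(z)+\prod_i\partial f_i(x_i)$. If $u^k\to z$, $\Psi(u^k)\to\Psi(z)$ and $\dist(0,\partial\Psi(u^k))\to0$, then $z\in\crit\Psi$.

\begin{Def}
A \emph{trajectory} of \eqref{general} is a locally absolutely continuous map $z=(x,y)$ on an interval $[0,T)$ which satisfies \eqref{general} almost everywhere. It is \emph{global} if $T=+\infty$.
\end{Def}

The strong global solutions of \cite{BK} are the global trajectories for which $f(\dot x+x)$ and $g(\dot y+y)$ are locally absolutely continuous. We prove non-existence for the weaker notion, and every global trajectory that we construct is a strong one.

\begin{Def}
The function $\Psi$ is a \emph{KL function} if every $\bar z\in\dom\partial\Psi$ admits $\eta>0$ and a continuous concave $\varphi:[0,\eta)\to[0,\infty)$, with $\varphi(0)=0$ and a positive continuous derivative on $(0,\eta)$, such that
\begin{equation}\label{KL}
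\varphi'\big(\Psi(z)-\Psi(\bar z)\big)\dist\big(0,\partial\Psi(z)\big)\ge1
\end{equation}
for all $z$ near $\bar z$ with $0<\Psi(z)-\Psi(\bar z)<\eta$.
\end{Def}

Proper, lower semicontinuous, semi-algebraic functions are KL functions, and the property can be made uniform as follows (see \cite{BST} for both facts).

\begin{lemma}\label{l:ukl}
If a KL function $\Psi$ is constant on a compact set $\omega\subseteq\dom\partial\Psi$, then the same $\eta$, the same $\varphi$ and one neighborhood of $\omega$ can be used in \eqref{KL} for all $\bar z\in\omega$.
\end{lemma}

\section{Non-existence of a trajectory}\label{s:ex}

We first define a problem which does not depend on $a$, $b$ or $\sigma$. Let $S$ be the unit sphere of $\R^n$ and let $c=1/\sqrt2$. Choose piecewise polynomial $C^2$ functions $\chi$ and $\vartheta$ such that $\chi$ has compact support and equals $1$ on $[0,3]$, while $\vartheta=1$ on $[0,\frac12]$ and $\vartheta=-1$ on $[\frac45,1]$. For $z=(x,y)\in\R^n\times\R^n$ set
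\begin{equation}\label{peano}
f(x)=c\dist(x,S),\qquad g(y)=\iota_S(y),\qquad
H(z)=\chi(\|z\|)\,\vartheta\Big(\frac{\|x\|^2}{\|z\|^2}\Big)\langle x,y\rangle,
\end{equation}
with $H(0)=0$. The function $H$ is modeled on Peano's example of unequal mixed partial derivatives. It has compact support, is $C^2$ away from $0$, and is homogeneous of degree two near $0$. Hence $\nabla H$ is Lipschitz, and \eqref{peano} is a semi-algebraic problem satisfying Assumption~\ref{A}. For $\|z\|\le3$ we have
\begin{equation}\label{cones}
\nabla_xH(x,y)=y\ \text{ if }\|x\|\le\|y\|,\qquad
\nabla_yH(x,y)=-x\ \text{ if }\|x\|\ge2\|y\| .
\end{equation}
Minimizing first over the direction and then over the radius gives
\begin{equation}\label{proxf}
\prox_{af}(r)=\{r+acs:\ s\in S,\ \langle s,r\rangle=\|r\|\}\qquad\text{if }\|r\|+ac\le1 .
\end{equation}
For $v\in S$, the function $t\mapsto H(tv,v)$ has value $1$ and slope $1$ at $t=1$, and value $-2$ at $t=2$. Thus $L\ge8$, and the condition $a,b\le\frac13$ used below covers all stepsizes smaller than $1/L$.

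\begin{theorem}\label{t:nonex}
Consider \eqref{peano} with $n=1$. For all $\sigma\in(0,1]$ and $a,b\in(0,\frac13]$ there is a point from which no trajectory of \eqref{flow} starts. This point has a neighborhood from which no global trajectory starts.
\end{theorem}

\begin{proof}
Put $r=x-ay$ and $w_s=x+\sigma a(cs-y)$ for $s\in\{-1,1\}$. If $\eta>0$ is small, then $\bar z=(a\eta,\eta)$ has an open neighborhood $\mathcal U$, contained in the unit ball, on which
\[
|x|<|y|,\qquad |r|+ac<1,\qquad 2|y|<|w_s|<1,\qquad s(y+bw_s)>0\qquad(s=\pm1).
\]
Consider a trajectory while it is in $\mathcal U$. By \eqref{cones} and \eqref{proxf}, the first inclusion in \eqref{flow} says that $\dot x=a(cs-y)$ for some $s=s(t)\in\{-1,1\}$ with $sr=|r|$. Then $x+\sigma\dot x=w_s$, so the second inclusion gives $\dot y=s-y$. Consequently
\begin{equation}\label{sign}
\dot r=-a(1-c)s,\qquad |s|=1,\qquad sr=|r|\qquad\text{almost everywhere.}
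\end{equation}
This is the classical obstruction to existence for discontinuous equations \cite{Fil}. By \eqref{sign}, $r^2$ is nonincreasing. If $r$ vanishes at some time, it therefore vanishes on a subsequent interval, which contradicts $\dot r\ne0$. So no trajectory visits $\mathcal U\cap\{r=0\}$, and this set contains $\bar z$.

A global trajectory starting close to $\bar z$ would visit it. Indeed, the velocities are bounded in $\mathcal U$, and $|r|$ decreases at the constant speed $a(1-c)$ from an arbitrarily small initial value.
\end{proof}

\section{Asymptotic behavior of the trajectories}\label{s:flow}

\subsection{Periodic trajectories}

\begin{theorem}\label{t:per}
Consider \eqref{peano} with $n=2$. For all $\sigma\in(0,1]$ and $a,b\in(0,\frac13]$, the system \eqref{flow} has a nonconstant, analytic, periodic trajectory, along which both proximal maps are single-valued.
\end{theorem}

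\begin{proof}
Identify $\R^2$ with $\Cx$. For $\Omega\ge1$ let $\tau=\frac12+\frac1{2\Omega}$, and consider the equation
\begin{equation}\label{freq}
ab\tau\big(\sigma\Omega+\sigma-1+\Omega^{-1}\big)=1 .
\end{equation}
Its left-hand side equals $2\sigma ab<1$ at $\Omega=1$ and tends to $+\infty$ with $\Omega$, so there is a solution $\Omega>1$. Set
\[
m=1+\ii\Omega,\qquad v=\ee^{\ii\Omega t},\qquad y=v/m,\qquad x=a\tau(1+\ii)y .
\]
Then $|x|\le|y|\le1$, and \eqref{cones} gives
\[
r:=x-a\nabla_xH(x,y)=a(\tau-1+\ii\tau)y=\frac{a(1+\ii)}{2\Omega}\,v .
\]
Hence $\dot x+x=a\tau(1+\ii)v=r+ac\,r/|r|$. This number has modulus at most $\sqrt2a<1$, so the first inclusion holds by \eqref{proxf}.

Let $w=x+\sigma\dot x=a\tau(1+\ii)(1+\ii\sigma\Omega)y$, so that $|w|<1$. By \eqref{freq},
\[
y+bw=\kappa my=\kappa v,\qquad\text{where }\kappa=ab\tau(\sigma+\Omega^{-1})>0 .
\]
The distance from $1$ to the line $\R m$ is $\Omega/|m|\ge1/\sqrt2$. Therefore $|w|=|\kappa m-1||y|/b\ge2|y|$, and \eqref{cones} gives $y-b\nabla_yH(w,y)=\kappa v$. The projection of this point onto $S$ is $v=\dot y+y$.
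\end{proof}

\begin{remark}
These trajectories satisfy $\|\ddot z\|=\Omega\|\dot z\|$, and $\Omega\sim2/(\sigma ab)$ as $ab\to0$. Thus the constant $\beta$ of \cite{BK} exists, but it grows so fast as the stepsizes decrease that the stepsize condition of \cite{BK} is never met.
\end{remark}

The forward-backward envelope \cite{TSP} is a locally Lipschitz merit function which decreases in the forward-backward direction. Theorem~\ref{t:per} shows that PALM has no such envelope.

\begin{cor}
Consider \eqref{peano} with $n=2$, and let $T$ be one step of PALM with stepsizes $a,b\le\frac13$. There is no locally Lipschitz function $V:\R^4\to\R$ such that
\[
\liminf_{h\downarrow0}\frac{V(z+h(Tz-z))-V(z)}{h}<0
\]
whenever $Tz$ is a single point different from $z$.
\end{cor}

\begin{proof}
Along the trajectory of Theorem~\ref{t:per} with $\sigma=1$, the function $V(z(\cdot))$ would be Lipschitz and periodic, with an almost everywhere negative derivative.
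\end{proof}

\subsection{Universality}

We now let the problem depend on the parameters, as it may under Assumption~\ref{A}. Then convergence fails on an open set of starting points, and any kind of recurrent behavior can occur. Universality theorems of this type are known for potential wells \cite{Tao} and for learning dynamics in games \cite{AFP}. Let $\mathbb B$ be the closed unit ball of $\R^n$.

\begin{theorem}\label{t:univ}
Let $\sigma\in(0,1]$ and $a,b,L>0$ be arbitrary, and let $X$ be a $C^3$ vector field on $\R^n$ supported in $\mathbb B$. There is a problem with two blocks in $\R^{2n+2}$ which satisfies Assumption~\ref{A} with this $L$, is semi-algebraic if $X$ is, and has the following properties.
\begin{enumerate}
\item The system \eqref{flow} is a differential equation with a globally Lipschitz right-hand side.
\item There are $\Omega,\varepsilon>0$ and an embedding $J$ of $(\R/2\pi\mathbb Z)\times\mathbb B$ such that $t\mapsto J(\phi+\Omega t,\xi(\varepsilon t))$ is a trajectory of \eqref{flow} for every $\phi$ and every solution $\xi$ of $\dot\xi=X(\xi)$ in $\mathbb B$.
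\item Every trajectory starting in a certain neighborhood of the image of $J$ is bounded and stays at a positive distance from $\crit\Psi$. It satisfies
\[
\Pi(x(t))=\xi(\varepsilon t)+O(\ee^{-t/4})
\]
for some solution $\xi$ of $\dot\xi=X(\xi)$. Here $\Pi$ is a fixed rational map, which sends the first block of $J(\phi,\xi)$ to $\xi$.
\end{enumerate}
\end{theorem}

\begin{proof}
The idea is to superimpose the given flow on a fast rotation. The two partial gradients in \eqref{flow} are then evaluated far apart, where they can be prescribed independently.

\textbf{Step 1: lifting $X$.} Identify $\R^{2n+2}$ with $\Cx\times\Cx^n$, write $\zeta=(\zeta_0,\zeta')$, and put $\Pi(\zeta)=\operatorname{Re}(\zeta'/\zeta_0)$. The compact set
\[
V=\big\{\zeta:\ \tfrac34\le|\zeta_0|\le\tfrac32,\ \|\Pi(\zeta)\|\le2,\ \|\operatorname{Im}(\zeta'/\zeta_0)\|\le1\big\}
\]
is a neighborhood of $V_0=\{\ee^{\ii\phi}(1,\xi):\phi\in\R,\ \xi\in\mathbb B\}$, and $\frac34\le\|\zeta\|\le4$ on $V$. Using a piecewise polynomial cutoff in $|\zeta_0|^2$ and $\|\zeta\|^2$, choose a compactly supported $C^3$ field $Z$ such that
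\[
Z(\zeta)=\varepsilon\big(0,\zeta_0X(\Pi(\zeta))\big)\text{ near }V,\qquad Z(\ee^{\ii\phi}\zeta)=\ee^{\ii\phi}Z(\zeta),\qquad\|DZ\|\le\tfrac18 .
\]
The last condition fixes a small $\varepsilon>0$. The flow $\Phi_t$ of $Z$ preserves $V$ and $V_0$, and $\Pi$ maps its orbits in $V$ to orbits of $\varepsilon X$.

\textbf{Step 2: a model system.} Let $\ell>0$ be small and $\nu$ large; both are chosen in Step 3. Put
\begin{gather*}
\Omega=2\nu,\qquad m=1+\ii\sigma\Omega,\qquad K=\nu+1-\sigma^{-1}>1,\\
Y(\zeta)=\ii\Omega\zeta+Z(\zeta),\qquad U(\zeta)=\zeta+\sigma Y(\zeta)=m\zeta+\sigma Z(\zeta).
\end{gather*}
Since $|m|\ge1$, the map $U$ is a $C^3$ diffeomorphism, and
\begin{equation}\label{Uinv}
\|DU(\zeta)^{-1}-m^{-1}\|\le\frac{1/8}{|m|(|m|-1/8)}\le\frac1{7|m|^2}.
\end{equation}
Define $C^2$ maps $N$ and $B$ by
\[
N(U(\zeta))=\sigma\nu^2\zeta+DU(\zeta)Y(\zeta),\qquad
B(w)=\frac{(2\nu-\sigma^{-1})w-N(w)}{\sigma K^2ab\ell},
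\]
and consider the system
\begin{equation}\label{model}
\dot x+x=K(x+a\ell y),\qquad \dot y+y=K\big(y-bB(w)\big),\qquad w:=x+\sigma\dot x .
\end{equation}
Here $w=\sigma(\nu x+Ka\ell y)$, so $(x,w)$ are linear coordinates. In these coordinates $\dot x=(w-x)/\sigma$ and
\[
\dot w=\nu(w-x)+(K-1)(w-\sigma\nu x)-\sigma K^2ab\ell B(w)=N(w)-\sigma\nu^2x .
\]
In the coordinates $\zeta=U^{-1}(w)$ and $\delta=\zeta-x$, the system becomes
\begin{equation}\label{normal}
\dot\zeta=Y(\zeta)+\sigma\nu^2DU(\zeta)^{-1}\delta,\qquad
\dot\delta=\big(\sigma\nu^2DU(\zeta)^{-1}-\sigma^{-1}\big)\delta .
\end{equation}
We have $\operatorname{Re}(m^{-1})=|m|^{-2}\le(2\sigma\nu)^{-2}$. With \eqref{Uinv} this gives
\[
\langle\dot\delta,\delta\rangle\le\Big(\frac2{7\sigma}-\frac1\sigma\Big)\|\delta\|^2\le-\frac12\|\delta\|^2 .
\]
So the solutions of \eqref{normal} are global and $\|\delta(t)\|\le\ee^{-t/2}\|\delta(0)\|$.

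The curve $\eta=\ee^{-\ii\Omega t}\zeta$ satisfies $\|\dot\eta-Z(\eta)\|\le C\ee^{-t/2}\|\delta(0)\|$, where $C$ does not depend on the solution. Since $\|D\Phi_{\pm t}\|\le\ee^{t/8}$, the derivative of $t\mapsto\Phi_{-t}(\eta(t))$ has norm at most $C\ee^{-3t/8}\|\delta(0)\|$. This curve therefore has a limit $\eta_\infty$, and
\begin{equation}\label{shadow}
\|\zeta(t)-\ee^{\ii\Omega t}\Phi_t(\eta_\infty)\|\le3C\ee^{-t/4}\|\delta(0)\|\qquad(t\ge0).
\end{equation}
Suppose that $(\zeta(0),\delta(0))$ is close enough to $V_0\times\{0\}$. Then \eqref{shadow} at $t=0$ gives $\eta_\infty\in V$, and for all $t\ge0$ we have $\dist(\zeta(t),V)\le\frac14$ and $\|\delta(t)\|\le\frac14$. In particular, the solution remains in
\[
\mathcal R=\{\tfrac12\le\|\zeta\|\le5,\ \|\delta\|\le1\}.
\]

\textbf{Step 3: realizing the model.} For large $\nu$ we have $\|x\|\le6$ and $\frac13\le\|w\|/|m|\le6$ on $\mathcal R$. For fixed $\ell$, the variable $y=(w/\sigma-\nu x)/(Ka\ell)$ is bounded on $\mathcal R$ uniformly in large $\nu$.

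Fix semi-algebraic $C^2$ functions $\chi_0,\chi_1$ of $z=(x,y)$ with disjoint compact supports, such that $\chi_0=1$ near $0$ and $\chi_1=1$ near $\{\frac13\le\|x\|\le6,\ y=0\}$. Define
\[
H(z)=-\ell\,\chi_0(z/|m|)\langle x,y\rangle+\chi_1(z/|m|)\langle B(x),y\rangle .
\]
The Hessian of the first term is bounded by $C_0\ell$, where $C_0$ depends only on $\chi_0$. Fix $\ell=L/(2C_0)$.

The second term equals $|m|^2H_1(z/|m|)$, where $H_1(z)=|m|^{-1}\chi_1(z)\langle B(|m|x),y\rangle$. We estimate $H_1$ in the $C^2$ norm on compact sets as $\nu\to\infty$. The map $U/|m|$ differs from a rotation by $O(1/\nu)$ in $C^3$, so its inverse $x\mapsto U^{-1}(|m|x)$ is $O(1)$. Also $N\circ U=O(\nu^2)$. Hence $N(|m|\,\cdot)=O(\nu^2)$, $B(|m|\,\cdot)=O(1)$ and $H_1=O(1/\nu)$.

We may therefore fix $\nu$ so large that $\|\nabla^2H\|\le L$, that $|m|\ge21$, and that on $\mathcal R$
\[
\nabla_xH(x,y)=-\ell y,\qquad\nabla_yH(w,y)=B(w).
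\]
Finally, let $D$ be a closed ball centered at $0$ which contains the values on $\mathcal R$ of the right-hand sides of the two differential equations in \eqref{model}. Put
\[
f=\iota_D-\frac{1-K^{-1}}{2a}\|\cdot\|^2,\qquad g=\iota_D-\frac{1-K^{-1}}{2b}\|\cdot\|^2 .
\]
Both $\prox_{af}(r)$ and $\prox_{bg}(r)$ equal the projection of $Kr$ onto $D$. This proves statement 1 and shows that \eqref{flow} coincides with \eqref{model} on $\mathcal R$. Assumption~\ref{A} holds, and all the operations used preserve semi-algebraicity.

\textbf{Step 4: conclusion.} Let $J(\phi,\xi)$ be the point with coordinates $\zeta=\ee^{\ii\phi}(1,\xi)$ and $\delta=0$. Statement 2 follows from \eqref{normal}. The map $\Pi$ is rotation invariant and has a bounded derivative within distance $\frac12$ of $V$, so \eqref{shadow} and the decay of $\delta$ give the formula in statement 3. On the bounded set $\mathcal R$ we have $\|\dot x\|\ge\|w-x\|\ge1$. On the other hand, $f+\frac1{2a}\|\cdot\|^2$ is convex, so $\dot x=0$ at every critical point of $\Psi$. By statement 1, $\mathcal R$ has positive distance from $\crit\Psi$.
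\end{proof}

\begin{remark}
Every smooth flow on a compact manifold is, after an embedding, the restriction of the flow of such a field $X$. Taking for $X$ the Lorenz field, cut off outside an absorbing ball and rescaled, gives a semi-algebraic problem with Lorenz dynamics at arbitrarily small values of $aL$ and $bL$.
\end{remark}

\section{Asymptotic analysis of the relaxed algorithm}\label{s:alg}

In Subsections~\ref{ss:prep} to~\ref{ss:kl}, Assumption~\ref{A} is in force and $(z^k)$ is a bounded sequence generated by \eqref{alg}. Boundedness is also assumed in \cite{BST,BK}, and it is automatic when $\dom\Psi$ is bounded. It implies that $d^k=(z^{k+1}-z^k)/h$, $u^k$ and $G^k$ are bounded.

\subsection{A preparatory result}\label{ss:prep}

The iterates need not belong to $\dom\Psi$, so we use two substitutes for $f_i(x_i^k)$. The first is the optimal value of the proximal subproblem,
\[
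m_i^k=f_i(u_i^k)+\langle G_i^k,d_i^k\rangle+\frac1{2a}\|d_i^k\|^2,
\]
as in the forward-backward envelope \cite{TSP}. The second is a version of the proximal hull \cite[Example 1.44]{RW} adapted to the sequence. Put $F_i=f_i+\frac1{2a}\|\cdot\|^2$. By the optimality of $u_i^j$, the affine function
\[
A_i^j(x)=F_i(u_i^j)+\big\langle a^{-1}x_i^j-G_i^j,\ x-u_i^j\big\rangle
\]
is a minorant of $F_i$. The slopes of these functions are bounded, so $A_i=\sup_jA_i^j\le F_i$ is convex and finite everywhere. Define
\[
\hat f_i=A_i-\frac1{2a}\|\cdot\|^2,\qquad
\Gamma_i^k=\hat f_i(x_i^k)-m_i^k=A_i(x_i^k)-A_i^k(x_i^k)\ge0 .
\]
For weights $\theta_1,\dots,\theta_p\in[0,1]$ let
\begin{equation}\label{E}
E_k=H(z^k)+\sum_{i=1}^p\big(\theta_im_i^k+(1-\theta_i)\hat f_i(x_i^k)\big),\qquad
\Gamma^k=\sum_{i=1}^p(1-\theta_i)\Gamma_i^k .
\end{equation}

\begin{lemma}\label{l:energy}
For every $k\ge0$,
\begin{align}
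E_{k+1}-E_k\le{}&-h\Gamma^k-\frac{h^2}{2a}\|d^k\|^2+H(z^{k+1})-H(z^k)-h\langle G^k,d^k\rangle\notag\\
&-(1-h)\sum_{i=1}^p\theta_i\Big(\frac ha\|d_i^k\|^2-\langle G_i^{k+1}-G_i^k,d_i^k\rangle\Big).\label{energy}
\end{align}
Moreover, the jumps $e_i^k=u_i^{k+1}-u_i^k$ and the numbers $g_i^k=\|G_i^{k+1}-G_i^k\|$ satisfy
\begin{gather}
\frac12\big(\|d_i^k\|^2-\|d_i^{k+1}\|^2\big)\le-\frac14\|e_i^k\|^2+\Big(\frac ah g_i^k\Big)^2+h\|d_i^k\|^2,\label{jump}\\
g_i^k\le L\Big(h\|d^k\|+\sigma\sum_{j<i}\|e_j^k\|\Big).\label{gbound}
\end{gather}
\end{lemma}

\begin{proof}
Since $A_i$ is convex and $A_i(u_i^k)\le F_i(u_i^k)=A_i^k(u_i^k)$,
\[
A_i(x_i^{k+1})\le(1-h)A_i(x_i^k)+hA_i^k(u_i^k)=A_i(x_i^k)-h\Gamma_i^k+h\langle a^{-1}x_i^k-G_i^k,d_i^k\rangle .
\]
Subtracting $\frac1{2a}\|x_i^k+hd_i^k\|^2$ yields
\[
\hat f_i(x_i^{k+1})-\hat f_i(x_i^k)\le-h\langle G_i^k,d_i^k\rangle-\frac{h^2}{2a}\|d_i^k\|^2-h\Gamma_i^k .
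\]
Next, use $u_i^k=x_i^{k+1}+(1-h)d_i^k$ as a competitor in the subproblem whose optimal value is $m_i^{k+1}$. This yields
\[
m_i^{k+1}-m_i^k\le-h\langle G_i^k,d_i^k\rangle-\frac{h^2}{2a}\|d_i^k\|^2-(1-h)\Big(\frac ha\|d_i^k\|^2-\langle G_i^{k+1}-G_i^k,d_i^k\rangle\Big).
\]
The weighted sum of these inequalities is \eqref{energy}.

The monotonicity in \eqref{proxfacts} gives $\langle e_i^k,d_i^k\rangle\ge-\frac ahg_i^k\|e_i^k\|$. Since $d_i^{k+1}=e_i^k+(1-h)d_i^k$,
\begin{align*}
\|d_i^{k+1}\|^2&\ge\|e_i^k\|^2-\frac{2a}hg_i^k\|e_i^k\|+(1-2h)\|d_i^k\|^2\\
&\ge\frac12\|e_i^k\|^2-2\Big(\frac ahg_i^k\Big)^2+(1-2h)\|d_i^k\|^2,
\end{align*}
which is \eqref{jump}. Finally, from step $k$ to step $k+1$, the $j$-th argument of $\nabla_iH$ in \eqref{alg} changes by $(1-\sigma)hd_j^k+\sigma e_j^k$ if $j<i$, and by $hd_j^k$ otherwise. This proves \eqref{gbound}.
\end{proof}

\subsection{A Lyapunov functional}

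For $\sigma>0$ define
\[
\Lambda=(2\sigma/h)^{1/p},
\]
so that the stepsize in \eqref{law} is $(1+o(1))\Lambda^{1-p}/L$. The threshold has the following explanation. An oscillation of $u_i$ can excite an oscillation of $u_{i+1}$ which is larger by the factor $2\sigma aL/h$. The last block acts on the first only through the average $x_p$, with the factor $aL$. The gain around this loop is $(aL\Lambda^{p-1})^p$.

The next lemma proves that the oscillations are damped when the gain is slightly below one. Weighted combinations of interpolation inequalities are used in a similar spirit, for convex problems, in \cite{LRP}.

\begin{lemma}\label{l:lyap}
Let $\sigma\in(0,1]$ and suppose that
\begin{equation}\label{step}
0<aL\le\big(1-3\Lambda^{-1/2}\big)\Lambda^{1-p}.
\end{equation}
Take $\theta_i=\Lambda^{1-i}$ in \eqref{E} and set
\[
\E_k=E_k-\frac{h(1-h)}{4a}\sum_{i=1}^{p-1}\Lambda^{p+1-2i}\|d_i^k\|^2 .
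\]
Then there is $c>0$ such that
\begin{equation}\label{decrease}
\E_{k+1}\le\E_k-c\big(\|d^k\|^2+\Gamma^k\big)\qquad\text{for all }k\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Replacing $(f_i,H,a)$ by $(f_i/L,H/L,aL)$ does not change the iterates, so we assume that $L=1$. Put $s=\Lambda^{-1/2}$ and $\alpha=a\Lambda^{p-1}$. By \eqref{step},
\[
s<\tfrac13,\qquad\alpha\le1-3s,\qquad a<1,\qquad h=2\sigma\Lambda^{-p}\le2s^4 .
\]
We fix $k$ and omit it from the notation. For $1\le i\le p$ define
\begin{gather*}
D_i=\Lambda^{\frac{1-i}2}\|d_i\|,\qquad
R_i=\tfrac12\Lambda^{\frac{p+1}2-i}\|e_i\|,\qquad
S_i=\Lambda^{\frac{p+1}2-i}\,\frac ahg_i,\\
R_0=\Big(\sum_{i=1}^pD_i^2\Big)^{1/2},\qquad W=\sum_{j=0}^{p-1}R_j^2 .
\end{gather*}

\textbf{(i) The gain.} We have $\|d\|\le\Lambda^{(p-1)/2}R_0$ and $a\sigma/h=\alpha\Lambda/2$. Hence \eqref{gbound} becomes
\[
S_i\le\alpha\sum_{j=0}^{i-1}\Lambda^{-(i-1-j)}R_j .
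\]
Young's inequality for convolutions gives $\sum_{i=1}^pS_i^2\le\alpha^2(1-s^2)^{-2}W$. Since
\[
\alpha(1+s^2)\le1-3s+s^2\le(1-s^2)^2,
\]
it follows that
\begin{equation}\label{gain}
(1+s^2)\sum_{i=1}^pS_i^2\le\alpha W\le(1-3s)W .
\end{equation}

\textbf{(ii) The energy.} The descent lemma and the definition of $G_i$ give
\[
H(z+hd)-H(z)-h\langle G,d\rangle\le\frac{h^2}2\|d\|^2+h\sigma\sum_{j<i}\|d_j\|\|d_i\| ,
\]
where the sum is over all pairs $j<i$. As $a<1$, the first term on the right is absorbed by the term $-\frac{h^2}{2a}\|d\|^2$ in \eqref{energy}. For the second term, the Cauchy-Schwarz inequality gives
\[
\frac{2a\sigma}{1-h}\sum_{j<i}\|d_j\|\|d_i\|
\le\frac{2\alpha}{1-h}\Big(\sum_{i=1}^ps^{p-i}D_i\Big)\Big(\sum_{j=1}^{p-1}s^{p-j}D_j\Big)
\le\frac{2\alpha s\,R_0^2}{(1-h)(1-s^2)}\le2sR_0^2 ,
\]
because $(1-h)(1-s^2)\ge1-2s^4-s^2\ge\alpha$. Furthermore,
\[
-2\theta_i\Big(\|d_i\|^2-\frac ahg_i\|d_i\|\Big)\le-\theta_i\|d_i\|^2+\theta_i\Big(\frac ahg_i\Big)^2=-D_i^2+\Lambda^{i-p}S_i^2 .
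\]
Thus \eqref{energy} implies
\begin{equation}\label{part1}
\frac{2a}{h(1-h)}(E_{k+1}-E_k)\le-2a\Gamma-(1-2s)R_0^2+S_p^2+s^2\sum_{i=1}^{p-1}S_i^2 .
\end{equation}

\textbf{(iii) The kinetic term.} Multiply \eqref{jump} by $\Lambda^{p+1-2i}$ and sum over $i<p$. Since $h\Lambda^{p+1-2i}\|d_i\|^2=2\sigma\Lambda^{-i}D_i^2\le2s^2D_i^2$, we obtain
\begin{equation}\label{part2}
\frac12\sum_{i=1}^{p-1}\Lambda^{p+1-2i}\big(\|d_i^k\|^2-\|d_i^{k+1}\|^2\big)\le\sum_{i=1}^{p-1}(S_i^2-R_i^2)+2s^2R_0^2 .
\end{equation}
Adding \eqref{part1} and \eqref{part2}, and using \eqref{gain}, we arrive at
\[
\frac{2a}{h(1-h)}(\E_{k+1}-\E_k)\le-2a\Gamma-(s-2s^2)W\le-2a\Gamma-\frac s3\Lambda^{1-p}\|d\|^2 .\qedhere
\]
\end{proof}

\subsection{Global convergence through the KL property}\label{ss:kl}

We follow the scheme of \cite{ABS,BST}. A case distinction allows us to use the KL property of $\Psi$ itself, with no assumption on the Lyapunov functional.

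\begin{lemma}\label{l:kl}
Let $\Psi$ be a KL function. Suppose that \eqref{decrease} holds for some $c>0$ and some sequence of the form $\E_k=E_k-\sum_ic_i\|d_i^k\|^2$, with weights $\theta_i\in[0,1]$ and constants $c_i\ge0$. Then $\sum_k\|d^k\|<\infty$, and $(z^k)$ and $(u^k)$ converge to the same critical point of $\Psi$.
\end{lemma}

\begin{proof}
Put $\delta_k=(\|d^k\|^2+\Gamma^k)^{1/2}$. We have $E_k=H(z^k)+\sum_im_i^k+\Gamma^k$ and $m_i^k\ge\inf f_i-\frac a2\|G_i^k\|^2$. So $(\E_k)$ is bounded below. It decreases to a limit $\E_\infty$, and $\delta_k\to0$.

Note that $\|G^k-\nabla H(z^k)\|\le\sqrt pL\|d^k\|$ and that, by \eqref{proxfacts}, $\nabla H(u^k)-G^k-d^k/a\in\partial\Psi(u^k)$. Also
\[
E_k-\Psi(u^k)=H(z^k)-H(u^k)+\langle G^k,d^k\rangle+\tfrac1{2a}\|d^k\|^2+\Gamma^k .
\]
Hence there is $C>0$ such that
\begin{equation}\label{compare}
|\E_k-\Psi(u^k)|\le C\delta_k^2,\qquad\dist(0,\partial\Psi(u^k))\le C\delta_k .
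\end{equation}

The sequences $(z^k)$ and $(u^k)$ have the same compact set $\omega$ of cluster points. Let $z^k\to\bar z$ along a subsequence. Using $\bar x_i$ as a competitor in the proximal subproblem gives $\limsup f_i(u_i^k)\le f_i(\bar x_i)$ along this subsequence. Together with lower semicontinuity and \eqref{compare}, this shows that $\Psi(\bar z)=\lim\Psi(u^k)=\E_\infty$ and that $\bar z\in\crit\Psi$. Lemma~\ref{l:ukl} therefore applies to $\omega$.

Let $r_k=\E_k-\E_\infty$. If some $r_k$ is zero, then $\delta_j=0$ for all $j\ge k$ and we are done. Otherwise, let $k$ be large. Either $C\delta_k^2\ge r_k/2$, or $\Psi(u^k)-\E_\infty\ge r_k/2$. In the second case \eqref{KL}, \eqref{compare} and the concavity of $\varphi$ give $C\delta_k\varphi'(r_k/2)\ge1$. In both cases the concave function $\psi(r)=2\varphi(r/2)+2\sqrt r$ satisfies
\begin{equation}\label{psi}
\psi'(r_k)\delta_k\ge c':=\min\{C^{-1},(2C)^{-1/2}\}.
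\end{equation}
Consequently $\psi(r_k)-\psi(r_{k+1})\ge c\,\psi'(r_k)\delta_k^2\ge cc'\delta_k$, and so $\sum_k\delta_k<\infty$. Since $z^{k+1}-z^k=hd^k$ and $u^k-z^k=d^k$, both sequences converge.
\end{proof}

Lemmas~\ref{l:lyap} and~\ref{l:kl} together give the convergence theorem.

\begin{theorem}\label{t:conv}
Let Assumption~\ref{A} hold and let $\Psi$ be a KL function. Let $\sigma,h\in(0,1]$, $\Lambda=(2\sigma/h)^{1/p}$ and $0<aL\le(1-3\Lambda^{-1/2})\Lambda^{1-p}$. Then every bounded sequence generated by \eqref{alg} has finite length and converges to a critical point of $\Psi$.
\end{theorem}

\begin{remark}
The usual rates \cite{AB} follow from the same proof. Suppose that $\varphi(r)$ is a multiple of $r^{1-\rho}$ with $\rho\in[\frac12,1)$. Then \eqref{decrease} and \eqref{psi} give $r_{k+1}\le r_k-c''r_k^{2\rho}$ for some $c''>0$, and $\|z^k-\bar z\|=O(\psi(r_k))$. So the convergence is linear for $\rho=\frac12$, and $\|z^k-\bar z\|=O(k^{-(1-\rho)/(2\rho-1)})$ for $\rho>\frac12$.
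\end{remark}

Other choices of the weights identify cases in which the stepsize need not depend on $h$.

\begin{theorem}\label{t:safe}
Let Assumption~\ref{A} hold, let $\Psi$ be a KL function and let $h\in(0,1]$. The conclusion of Theorem~\ref{t:conv} also holds in each of the following cases.
\begin{enumerate}
\item $\sigma\in\{0,h\}$ and $aL<1$.
\item $p=2$, $\sigma\in[0,1]$, $\nabla^2H$ is $M$-Lipschitz, $z^0$ lies in the convex hull of $\dom\Psi$, this set has diameter $R<\infty$, and $2a(L+MR)<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{l:kl} it suffices to verify \eqref{decrease} for $\E_k=E_k$.

In case 1 take all $\theta_i=0$. The descent lemma, applied once if $\sigma=0$ and block by block if $\sigma=h$, gives $H(z^{k+1})-H(z^k)-h\langle G^k,d^k\rangle\le\frac{Lh^2}2\|d^k\|^2$. Now use \eqref{energy}.

In case 2 take $\theta_1=\sigma$ and $\theta_2=0$. Write $d=d^k$ and $Q=\nabla^2H(z^k)$, and note that $\|d\|\le R$. By the descent lemma and Taylor's formula, the terms of \eqref{energy} involving $H$ or $G$ add up to at most
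\begin{multline*}
\frac{Lh^2}2\|d\|^2-\sigma h\langle Q_{21}d_1,d_2\rangle+\sigma h(1-h)\langle Q_{11}d_1+Q_{12}d_2,d_1\rangle+\frac{MR}2\big(\sigma h\|d_1\|^2+h^2\|d\|^2\big)\\
\le(L+MR)h^2\|d\|^2+\sigma h(1-h)\Big(L+\frac{MR}2\Big)\|d_1\|^2 .
\end{multline*}
Here the mixed terms of order $h$ cancel because $Q_{21}=Q_{12}^\top$. Inserting this bound in \eqref{energy} gives \eqref{decrease}.
\end{proof}

The choice $\sigma=h$ means that each block is relaxed before the next one is updated. It is thus a safe way to damp PALM.

\subsection{Optimality of the stepsize bound}

We show that both the exponent and the constant in Theorem~\ref{t:conv} are optimal. As in \cite{GTD,LRP}, the obstruction is a cycle.

\begin{theorem}\label{t:cycle}
For all $p\ge2$ and $\alpha>1$ there is $\Lambda_0$ with the following property. Let $L>0$ and $\sigma,h\in(0,1]$ with $\Lambda\ge\Lambda_0$. Then there is a semi-algebraic problem with $p$ scalar blocks, satisfying Assumption~\ref{A}, on which \eqref{alg} has an attracting cycle of period two for every stepsize with $aL\ge\alpha\Lambda^{1-p}$.
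\end{theorem}

\begin{proof}
We may assume that $L=1$. Choose $\eta>0$ such that $\ell=1/(1+3\eta)$ satisfies $\alpha\ell>1$. Let $\chi_0$ be a piecewise polynomial $C^2$ function with values in $[0,1]$, supported in $[\frac12,2]$ and equal to $1$ near $1$. For a large integer $q$, the semi-algebraic function $\chi(r)=\chi_0(r^{1/q})$ satisfies $r|\chi'(r)|\le\eta$ and $r^2|\chi''(r)|\le\eta$. It is supported in $[2^{-q},2^q]$. With the convention $x_0:=-x_p$, define
\[
H(z)=-\ell\sum_{i=1}^p\chi\Big(\frac{\|z\|}{\sigma\Lambda^{i-1}}\Big)x_{i-1}x_i .
\]
For $\Lambda>4^q$ the summands have disjoint compact supports. The form $x_{i-1}x_i$, its gradient and its Hessian have norms at most $\|z\|^2/2$, $\|z\|$ and $1$, respectively. Hence $\|\nabla^2H\|\le\ell(1+2\eta+\eta/2)\le1$.

Define $\bar z=(\bar x_i)$, $\bar u=(\bar u_i)$ and $f_i$ by
\begin{equation}\label{cycle}
\bar x_i=-\sigma\Lambda^{i-p}=-\frac h2\Lambda^i,\qquad\bar u_i=\Big(1-\frac h2\Big)\Lambda^i,\qquad f_i=\iota_{\{-\bar u_i,\bar u_i\}} .
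\end{equation}
We claim that the sweep from $z^k=\bar z$ produces $u^k=\bar u$. Suppose that it has produced $\bar u_1,\dots,\bar u_{i-1}$, so that $d_j^k=\Lambda^j$ for $j<i$. Then $G_i^k$ is evaluated at the point $P_i$ with coordinates
\[
\sigma\Lambda^j(1-\Lambda^{-p})\quad(j<i),\qquad-\sigma\Lambda^{j-p}\quad(j\ge i).
\]
The ratio $\|P_i\|/(\sigma\Lambda^{i-1})$ does not depend on $\sigma$ and tends to $1$ as $\Lambda\to\infty$. For large $\Lambda$ we therefore have $H=-\ell x_{i-1}x_i$ near $P_i$. This gives $-G_i^k\ge\ell\sigma\Lambda^{i-1}(1-\Lambda^{-p})$, also for $i=1$, where $x_0=\sigma$. Hence
\begin{equation}\label{strict}
\bar x_i-aG_i^k\ge\sigma\Lambda^{i-p}\big(\alpha\ell(1-\Lambda^{-p})-1\big)>0
\end{equation}
for large $\Lambda$. So $u_i^k=\bar u_i$, which proves the claim.

The inequalities \eqref{strict} are strict, so the sweep produces $\bar u$ from every point of a ball around $\bar z$. On this ball the iteration is
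\[
z\mapsto(1-h)z+h\bar u=-\bar z+(1-h)(z-\bar z).
\]
Since the data are even, the symmetric statement holds around $-\bar z$. Every starting point in the ball therefore gives $z^k=(-1)^k\bar z+(1-h)^k(z^0-\bar z)$ and $u^k=(-1)^k\bar u$.
\end{proof}

\begin{cor}
Fix $p\ge2$. Let $a^*$ be the supremum of the stepsizes for which every bounded sequence generated by \eqref{alg} converges, on every problem that satisfies Assumption~\ref{A} and has a KL objective function. Then \eqref{law} holds, that is, $La^*(2\sigma/h)^{1-1/p}\to1$ as $h/\sigma\to0$.
\end{cor}

\begin{proof}
Theorem~\ref{t:conv} shows that the lower limit is at least $1$. Theorem~\ref{t:cycle} shows that the upper limit is at most $\alpha$, for every $\alpha>1$.
\end{proof}

\section{Examples}\label{s:examples}

We conclude with two examples in which the coupling is a convex quadratic function.

\begin{example}
Let $p=3$ and $H(z)=\frac12(x_1-x_2+x_3)^2$, so that $L=3$. Let $\Lambda>1$ and take the $f_i$ from \eqref{cycle}. At the points $P_1,P_2,P_3$ of the preceding proof, the values of $-G_i^k/\sigma$ are
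\[
1-\Lambda^{-1}+\Lambda^{-2},\qquad\Lambda-1+\Lambda^{-1}-\Lambda^{-2},\qquad\Lambda^2-\Lambda+1-\Lambda^{-1}+\Lambda^{-2}.
\]
The $i$-th value is at least $\Lambda^{i-2}(\Lambda-1)$. So the attracting cycle is present as soon as $a>1/(\Lambda^2-\Lambda)$. Thus the exponent $2/3$ already appears in binary least squares, and the second part of Theorem~\ref{t:safe} does not extend to three blocks.

For a concrete instance, take $\sigma=1$ and $\Lambda=3$, and rescale the constraint sets to $\{\pm1\}$, $\{\pm3\}$ and $\{\pm9\}$. PALM with $a=\frac15<1/L$ converges from every starting point. Its relaxation with $h=\frac2{27}$ has the attracting cycle $\pm\frac1{26}(1,3,9)$.
\end{example}

\begin{example}
Consider \eqref{general} with $\lambda,\mu<1$ and arbitrary stepsizes, for $f=g=\iota_{\{-1,1\}}$ and $H(x,y)=\frac12(x-y)^2$. At $z=0$ and $\dot z=(s,s)$, with $s=\pm1$, the arguments of the proximal maps are $a(1-\mu)s$ and $b(1-\lambda)s$. By continuity, both velocities $\dot z=(s,s)-z$ are admissible for all $z$ near $0$. Following the diagonal and switching $s$ whenever $x$ reaches $\pm\eta$, for a small $\eta>0$, gives a periodic trajectory.

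Theorem~\ref{t:per} covers the case $\lambda<1=\mu$, and exchanging the blocks covers $\mu<1=\lambda$. Hence for every $(\lambda,\mu)\ne(1,1)$ there is one semi-algebraic problem on which \eqref{general} has nonconstant periodic trajectories for all stepsizes below $1/L$.
\end{example}

\end{document}
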